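\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathcal T}
\newcommand{\Slat}{\Sigma_{\mathrm{lat}}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{remark}[prop]{Remark}
\newtheorem{claim}{Claim}
\newtheorem{question}{Question}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{On the set of algebraic dual values in semi-infinite linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A feasible semi-infinite linear program with countably many constraints has one algebraic Lagrangian dual for each space of sequences containing its data. The largest space is known to give the value of the finite support (Haar) dual, and the smallest gives the primal value. We determine exactly which sets of values occur as the space varies. With one variable they are the singletons in $[-\infty,\infty)$, with two variables the nonempty compact sets, and with three or more the analytic sets having a least and a greatest element. Thus the dual values may fill the duality gap, form a Cantor set, or fail to be a Borel set. If only vector lattices are allowed, the same analytic sets arise, and four variables are necessary and sufficient to obtain them all. In contrast, a program with $n$ variables and non-oscillating data has at most $n$ dual values, and this bound is sharp.
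\end{abstract}
\end{frontmatter}

\section{Introduction}

We first fix notation. Let $\N=\{1,2,\dots\}$ and order the space $\R^\N$ of real sequences coordinatewise. A linear functional $\psi$ on a subspace $V\subseteq\R^\N$ is \emph{positive} if $\psi(y)\ge0$ for every nonnegative $y\in V$. No continuity is required. Given $a^1,\dots,a^n,b\in\R^\N$ and $\phi\in\R^n$, consider
\begin{equation}\label{eq:SILP}
\begin{array}{rl}
\inf_{x\in\R^n}&\phi\cdot x\\
\text{s.t.}&\sum_{k=1}^n a^k(i)x_k\ge b(i),\quad i\in\N .
\end{array}\tag{SILP}
\end{equation}
\emph{All programs in this paper are assumed to be feasible.}

Let $U=\spn(a^1,\dots,a^n,b)$. A \emph{constraint space} is a subspace $V$ with $U\subseteq V\subseteq\R^\N$. Each constraint space determines an algebraic Lagrangian dual \cite{AN,BMR14},
\begin{equation}\label{eq:D}
\begin{array}{rl}
\sup&\psi(b)\\
\text{s.t.}&\psi(a^k)=\phi_k,\quad k=1,\dots,n,\\
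&\psi\text{ is a positive linear functional on }V.
\end{array}\tag{DSILP($V$)}
\end{equation}
Denote its optimal value by $v(V)$, with $\sup\emptyset=-\infty$. Enlarging $V$ cannot increase $v(V)$. We call
\[
\Sigma=\{v(V): V\text{ is a constraint space}\}\subseteq[-\infty,\infty)
\]
the \emph{dual spectrum} of the program.

Both ends of $\Sigma$ are known. Basu, Martin and Ryan \cite{BMR14} proved that positive functionals on $\R^\N$ have finite support, so the least element $v(\R^\N)$ is the value of the finite support dual. They also gave a program whose duality gap is infinite on $\R^\N$ and zero on $\ell_\infty$. In \cite[Theorem 4.1]{BMR17} they showed that the greatest element $v(U)$ is the primal value. This leaves the values in between.

\begin{question}\label{q1}
Which numbers inside a duality gap are algebraic dual values? Which subsets of $[-\infty,\infty)$ are dual spectra?
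\end{question}

The constraint space is chosen by the modeler, and $\Sigma$ records every dual bound that this choice can produce. The closest earlier work is \cite{BMR17}, which gives sufficient conditions for strong duality and dual pricing to survive an enlargement of $U$; see also Zhang \cite{Zhang}. Those results concern the top element of $\Sigma$. Values inside a duality gap also appear in the work of Tsuchiya et al.\ \cite{TLMO} on semidefinite programs, where they are limits under perturbations of the data. Here the data stay fixed. We are not aware of an earlier study of the set $\Sigma$.

Recall that a subset of $\R$ is \emph{analytic} if it is empty or a continuous image of $\N^\N$. We call $A\subseteq[-\infty,\infty)$ analytic if $A\cap\R$ is. Borel images of Polish spaces are analytic, every Borel set is analytic, and some analytic sets are not Borel \cite[Section 14]{Kechris}.

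Our main result (Theorem~\ref{thm:main}) answers Question~\ref{q1} for every $n$. The dual spectra are the singletons for $n=1$, the nonempty compact sets for $n=2$, and the analytic sets with a least and a greatest element for $n\ge3$. For instance, minimizing $x_1$ subject to $x_1+x_2/i\ge\sin i$ gives $\Sigma=\{-\infty\}\cup[-1,1]$. The proof rests on a finite-dimensional formula for $\Sigma$ (Proposition~\ref{prop:formula}).

The familiar sequence spaces are \emph{sublattices} of $\R^\N$, meaning that they are closed under $y\mapsto|y|$. One might suspect that irregular spectra come only from spaces without this property, or only from oscillating coefficients. Let $\Slat$ be the set of values $v(V)$ over constraint spaces that are sublattices.

\begin{question}\label{q2}
Does the set of dual values become simpler if the constraint spaces are sublattices, or if the data do not oscillate?
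\end{question}

Section~\ref{s:lat} shows that the first restriction only raises the number of variables needed to obtain all the analytic sets above, from three to four. Section~\ref{s:tame} shows that the second leaves exactly the nonempty sets with at most $n$ elements.

\section{Main result}

Write $m(i)=(a^1(i),\dots,a^n(i),b(i))\in\R^{n+1}$ for the $i$-th \emph{constraint vector}. For $y\in\R^{n+1}$, let $y\cdot m$ be the sequence $(y\cdot m(i))_{i\in\N}$. These sequences make up $U$. Functionals are applied to vector-valued sequences one coordinate at a time. We write $\cone(S)$ for the set of finite nonnegative combinations of elements of $S$, including $0$. Define
\begin{align*}
M&=\cone\{m(i):i\in\N\},\\
K(V)&=\{\psi(m):\psi\text{ is positive on }V\},\\
\val K&=\sup\{\beta:(\phi,\beta)\in K\}\qquad(K\subseteq\R^{n+1}).
\end{align*}
Then $v(V)=\val K(V)$. By the bipolar theorem, $p\in\cl M$ if and only if $y\cdot m\mapsto y\cdot p$ is a well-defined positive functional on $U$. Hence
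\begin{equation}\label{eq:sandwich}
M\subseteq K(V)\subseteq K(U)=\cl M .
\end{equation}
We use the following extension theorem.

\begin{theorem}[Kantorovich, see {\cite[Theorem 8.32]{AB}}]\label{thm:kant}
Let $V\subseteq W$ be subspaces of $\R^\N$ such that every element of $W$ is bounded above by an element of $V$. Then every positive functional on $V$ has a positive extension to $W$.
\end{theorem}

\paragraph{A formula for the spectrum}
Let $Z$ be a subspace of $\R^{n+1}$. Let $m_Z(i)$ be the orthogonal projection of $m(i)$ onto $Z^\perp$, let $\rho(i)=\|m_Z(i)\|$, and let $s(i)=m_Z(i)/\rho(i)$ when $\rho(i)>0$. Define the compact set
\[
L(Z)=\cl\{s(i):\rho(i)>0\}.
\]
Call $Z$ \emph{admissible} if there are no nonzero $z\in Z$ and $C\in\R$ with $z\cdot m\le C\rho$. The zero subspace, written $0$, is always admissible. For $S\subseteq L(Z)$ put
\[
K(Z,S)=M+Z+\cone(S).
\]
A subspace $J\subseteq\R^\N$ is \emph{solid} if $|y|\le|y'|$ and $y'\in J$ imply $y\in J$. An example, for $f\ge0$, is the weighted space
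\[
\ell_\infty(f)=\{y:|y|\le Cf\text{ for some }C\}.
\]

\begin{lemma}\label{lem:split}
Let $W$ be a constraint space, and let $J\subseteq W$ be a solid subspace containing every nonnegative element of $W$. Put $Z=\{y:y\cdot m\in J\}^\perp$. Then $\rho$ and the coordinates of $m_Z$ belong to $J$, the subspace $Z$ is admissible, and
\[
K(W)=Z+\{\chi(m_Z):\chi\text{ is positive on }J\}.
\]
\end{lemma}

\begin{proof}
Each coordinate of $m_Z$ has the form $y\cdot m$ with $y\in Z^\perp$, so it lies in $J$. Since $J$ is solid, $\rho\in J$. If $z\in Z$ and $z\cdot m\le C\rho$, then $C\rho-z\cdot m\in J$. Thus $z\cdot m\in J$, which forces $z=0$. So $Z$ is admissible.

The inclusion $\subseteq$ holds because $\psi(m-m_Z)\in Z$ for every linear $\psi$. Conversely, let $\chi$ be positive on $J$ and let $z_0\in Z$. Set
\[
\psi(j+z\cdot m)=\chi(j)+z\cdot z_0\qquad(j\in J,\ z\in Z).
\]
This is well defined, since $z\cdot m\in J$ only for $z=0$. Any linear extension of $\psi$ to $W$ is positive, because the nonnegative elements of $W$ lie in $J$. It satisfies $\psi(m)=\chi(m_Z)+z_0$.
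\end{proof}

\begin{lemma}\label{lem:reduce}
For every constraint space $V$ there are an admissible $Z$ and a set $S\subseteq L(Z)$ with $v(V)=\val K(Z,S)$. If $V$ is a sublattice, one can take $Z=0$.
\end{lemma}

\begin{proof}
If $v(V)=-\infty$, take $Z=0$ and $S=\emptyset$. So assume $v(V)$ is finite. Put
\[
J=\{j:|j|\le y\text{ for some }y\in V\},\qquad W=V+J.
\]
Every element of $W$ is bounded above by an element of $V$. Hence the nonnegative elements of $W$ lie in $J$, and $K:=K(V)=K(W)$ by Theorem~\ref{thm:kant}. Let $Z$ be given by Lemma~\ref{lem:split}. If $V$ is a sublattice, then $V\subseteq J$ and $Z=0$.

Write points of $\R^{n+1}$ as $(\alpha,\beta)$ with $\alpha\in\R^n$. Let $Q$ be the projection of $K$ onto the $\alpha$-coordinates, and let $F$ be the face of $Q$ with $\phi\in\ri F$ \cite[Theorem 18.2]{Rock}. If two points of $Q$ have their sum in $F$, then both lie in $F$. In particular, $E=\spn F=F-F$ satisfies $E\cap Q=F$.

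The function $\alpha\mapsto\sup\{\beta:(\alpha,\beta)\in K\}$ on $F$ is concave and positively homogeneous. It is finite because \eqref{eq:SILP} is feasible. It therefore has a supergradient $x$ at $\phi$ \cite[Theorem 23.4]{Rock}. By homogeneity, $x\cdot\phi=v(V)$ and
\begin{equation}\label{eq:H}
K\cap(E\times\R)\subseteq H:=\{(\alpha,\beta):\alpha\in E,\ \beta\le x\cdot\alpha\}.
\end{equation}
If $z\in Z$, then $\pm z\in K$, so the $\alpha$-part of $z$ lies in $F$. Thus $Z\subseteq H$. Put $S=L(Z)\cap H$. The next two claims complete the proof.

\begin{claim}
$\val K(Z,S)\le v(V)$.
\end{claim}
\begin{proof}
A point $(\phi,\beta)\in K(Z,S)$ equals $p+p'$ with $p\in M\subseteq K$ and $p'\in H$. The $\alpha$-part of $p$ lies in $E$, so $p\in H$ by \eqref{eq:H}. Hence $(\phi,\beta)\in H$ and $\beta\le x\cdot\phi=v(V)$.
\end{proof}

\begin{claim}
Every $(\phi,\beta)\in K$ lies in $Z+\cone(S)$.
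\end{claim}
\begin{proof}
Write $(\phi,\beta)=\psi(m)$ with $\psi$ positive on $W$. It suffices to show $\psi(m_Z)\in\cone(S)$, and we may assume $\psi(m_Z)\neq0$. For a continuous function $g$ on $L(Z)$, let $\tilde g(i)=g(s(i))$ if $\rho(i)>0$ and $\tilde g(i)=0$ otherwise. The Riesz representation theorem gives a finite positive measure $\mu$ on $L(Z)$ with $\int g\,d\mu=\psi(\tilde g\rho)$. Consequently
\[
p_g:=\psi(\tilde g\,m_Z)=\int g(s)\,s\,d\mu(s).
\]
If $0\le g\le1$, the functionals $j\mapsto\psi(\tilde gj)$ and $j\mapsto\psi((1-\tilde g)j)$ are positive on $J$. By Lemma~\ref{lem:split}, both $p_g$ and $\psi(m)-p_g$ lie in $K$. Their $\alpha$-parts add up to $\phi$ and so lie in $F$. Hence $p_g\in H$.

Let $s_0$ be in the support of $\mu$. Take functions $0\le g\le1$ with $g(s_0)=1$ whose supports shrink to $s_0$. Then $p_g/\int g\,d\mu\to s_0$, and so $s_0\in H$. Thus $\mu$ is concentrated on the compact set $S$. Since $\conv S$ is compact, $\psi(m_Z)=\int s\,d\mu\in\mu(S)\conv S\subseteq\cone(S)$.
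\end{proof}
\end{proof}

\begin{lemma}\label{lem:realize}
Let $Z$ be admissible and let $S\subseteq L(Z)$ be countable. There is a sequence $f\ge\rho$ with
\[
K(U+\R f)=K(U+\ell_\infty(f))=K(Z,S).
\]
\end{lemma}

\begin{proof}
List $S$ as $s_1,s_2,\dots$. Choose $N_k\subseteq\{i:\rho(i)>0\}$ to be either a singleton $\{i\}$ with $s(i)=s_k$, or an infinite set along which $s(i)\to s_k$. Put $N_k=\emptyset$ if $S$ has fewer than $k$ elements. By admissibility, for each $k$ the open sets
\[
\{z:z\cdot m(i)>k^2\rho(i)\},\qquad i\in\N,
\]
cover the unit sphere of $Z$. Choose a finite set $I_k$ that contains $k$ and indexes a subcover. Define
\[
h(i)=\min\{k:i\in I_k\cup N_k\},\quad f=h\rho,\quad J=\ell_\infty(f),\quad W=U+J .
\]
Theorem~\ref{thm:kant} gives $K(U+\R f)=K(W)$.

For a unit vector $z\in Z$ and any $k$, some $i\in I_k$ has $z\cdot m(i)>k^2\rho(i)\ge kf(i)$. So for nonzero $z\in Z$, neither $z\cdot m$ nor $-z\cdot m$ is bounded above by an element of $J$. On the other hand, $y\cdot m\in J$ for $y\in Z^\perp$. Thus every element of $W$ has the form $j+z\cdot m$ with $j\in J$ and $z\in Z$, and it can be nonnegative only if $z=0$. Lemma~\ref{lem:split} therefore applies with the given $Z$.

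It follows that $M+Z\subseteq K(W)$. For $j\in J$, the ratio $j(i)/\rho(i)$ is bounded on $N_k$. Take its limit along an ultrafilter on $N_k$, nonprincipal if $N_k$ is infinite. This defines a positive functional $\chi$ on $J$ with $\chi(m_Z)=s_k$. Hence $K(Z,S)\subseteq K(W)$.

For the reverse inclusion, let $\chi$ be positive on $J$ and put $p_k=\chi(\mathbf 1_{\{h=k\}}m_Z)$. The compact set
\[
C_k=\cl\{s(i):i\in I_k\cup N_k,\ \rho(i)>0\}
\]
lies in $K(Z,S)$, because $s(i)\in M+Z$ and the only possible further point is $s_k$. If $C_k$ is empty, then $p_k=0$. Otherwise positivity gives
\[
y\cdot p_k\le\chi(\mathbf 1_{\{h=k\}}\rho)\max_{s\in C_k}y\cdot s\qquad\text{for all }y,
\]
so $p_k\in\chi(\mathbf 1_{\{h=k\}}\rho)\conv C_k$. In both cases $p_k\in K(Z,S)$. Moreover $\|\chi(\mathbf 1_{\{h>k\}}m_Z)\|\le\chi(f)/k$, so $\chi(m_Z)=\sum_{k\ge1}p_k$.

Let $G=\cone\{p_k:k\in\N\}$, and choose $r$ so that $p_1,\dots,p_r$ span the linear hull of $G$. Then $p_1+\dots+p_r\in\ri G$, and the rest of the series lies in $\cl G$. Since $\ri G+\cl G\subseteq G$, we obtain $\chi(m_Z)\in K(Z,S)$.
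\end{proof}

\begin{prop}\label{prop:formula}
We have
\begin{align*}
\Sigma&=\{\val K(Z,S):Z\text{ admissible},\ S\subseteq L(Z)\}=\{v(U+\R f):f\in\R^\N\},\\
\Slat&=\{\val K(0,S):S\subseteq L(0)\}=\{v(\ell_\infty(f)):f\ge\|m\|\}.
\end{align*}
Both sets are analytic and have a least and a greatest element.
\end{prop}

\begin{proof}
A maximizing sequence for $\val K(Z,S)$ uses countably many points of $S$, so $S$ may always be taken countable. The equalities now follow from Lemmas~\ref{lem:reduce} and~\ref{lem:realize}, noting that $U\subseteq\ell_\infty(f)$ when $f\ge\|m\|$. The least element of both sets is $\val M$. The greatest elements are $v(U)$ and $\val K(0,L(0))$, respectively.

By the argument for \eqref{eq:sandwich}, $K(U+\R f)$ is the projection of $\cl M_f$, where $M_f=\cone\{(m(i),f(i)):i\in\N\}$. Thus, for $t\in\R$, we have $v(U+\R f)>t$ if and only if, for some $r\in\N$, the cone $M_f$ has distance zero from the compact set
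\[
\{\phi\}\times[t+1/r,t+r]\times[-r,r].
\]
For each $j$, the set of $f$ for which this distance is less than $1/j$ is open in the product topology. Hence $f\mapsto v(U+\R f)$ is a Borel function on $\R^\N$, and its range $\Sigma$ is analytic. By Theorem~\ref{thm:kant}, $\Slat$ is the image of the closed set $\{f:f\ge\|m\|\}$ under the same function.
\end{proof}

\begin{remark}
Several ingredients above are classical. Adjoining limiting constraints to remove a duality gap goes back to \cite{CCK,DK}, and passing to a minimal face is the idea of facial reduction \cite{BW}. Dominating weights and limits of normalized point evaluations are standard in the moment problem; see \cite{BF,Sch}. The last step of Lemma~\ref{lem:realize} is a form of a result of Rubin and Wesler \cite{RW}. Proposition~\ref{prop:formula} identifies which partial enlargements of $M$ account for the values of algebraic duals.
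\end{remark}

\paragraph{Computing spectra}
Let $e_1,e_2,\dots$ be the standard unit vectors. A program is in \emph{normal form} if $n\ge2$, $\phi=e_1$, $a^n\ge0$ and $b\le0$. An invertible affine change of variables, with the resulting constant dropped from the objective, leaves $U$ unchanged and shifts all values $v(V)$ by the same amount.

\begin{lemma}\label{lem:normal}
If $\Sigma$ has more than one element, then $n\ge2$ and an affine change of variables puts the program in normal form.
\end{lemma}

\begin{proof}
Move a feasible point to the origin, so that $b\le0$. Let $Q$ be the projection of $M$ onto $\R^n$. If $\phi=0$, then $\Sigma=\{0\}$. If $\phi\notin\cl Q$, then $\Sigma=\{-\infty\}$. If $\phi\in\ri Q$, the argument for \eqref{eq:H}, applied to $M$, gives a feasible $x$ with $\phi\cdot x=\val M$, and $\Sigma$ is a singleton by weak duality.

So $\phi$ is a nonzero point of the relative boundary of $Q$. There is then a nonzero $y$ with $y\cdot\phi=0$ and $y\cdot\alpha\ge0$ on $Q$. Hence $n\ge2$. Express $x$ in a basis $y_1,\dots,y_n$ with $y_n=y$, $\phi\cdot y_1=1$ and $\phi\cdot y_k=0$ for $k\ge2$.
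\end{proof}

In normal form, every $p\in\cl M$ has $p_n\ge0$ and $p_{n+1}\le0$. For admissible $Z$, Lemma~\ref{lem:realize} and \eqref{eq:sandwich} give $K(Z,S)\subseteq\cl M$. We use three consequences freely.
\begin{itemize}
\item Every admissible $Z$ lies in $\Lambda=\spn(e_1,\dots,e_{n-1})$.
\item If $e_1\in K(Z,S)$, then $\val K(Z,S)=0$.
\item Generators with $p_n>0$ cannot occur in a representation of $(\phi,\beta)$.
\end{itemize}

\begin{lemma}\label{lem:ratio}
Consider a program in normal form and an admissible $Z$ with $\dim Z=n-2$ and $e_1\notin Z$. Let $\lambda$ be the linear functional with $\lambda(e_1)=1$ that vanishes on $Z$, $e_n$ and $e_{n+1}$. Put $\kappa(p)=(\lambda(p),p_n,p_{n+1})$ and
\begin{align*}
\tau(Z)&=\sup\{b(i)/\lambda(m(i)):a^n(i)=0,\ \lambda(m(i))>0\},\\
T(Z)&=\big\{t\in\R:(1,0,t)\in\cl\{c\,\kappa(m(i)):c>0,\ i\in\N\}\big\}.
\end{align*}
Then
\[
\{\val K(Z,S):S\subseteq L(Z)\}=\{\tau(Z)\}\cup\{t\in T(Z):t\ge\tau(Z)\}.
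\]
\end{lemma}

\begin{proof}
The kernel of $\kappa$ is $Z$. So $t\in T(Z)$ exactly when $(1,0,t)$ is a positive multiple of $\kappa(s)$ for some $s\in L(Z)$. Also, $(\phi,\beta)\in K(Z,S)$ exactly when $(1,0,\beta)$ is a nonnegative combination of vectors $\kappa(m(i))$ and $\kappa(s)$, $s\in S$, whose second coordinate is zero.

All third coordinates are nonpositive. Hence deleting the terms with nonpositive first coordinate and rescaling does not decrease $\beta$. Therefore $\val K(Z,S)$ is the supremum of $\tau(Z)$ and the elements of $T(Z)$ that come from $S$. The result follows because $T(Z)$ is closed and bounded above.
\end{proof}

The next lemma adapts the usual representation of analytic sets by trees \cite{Kechris}. For a family $\T$ of nonempty finite subsets of $\N$ and a set $X\subseteq\N$, write
\[
\T_X=\{\sigma\in\T:\sigma=X\cap[1,\max\sigma]\}.
\]

\begin{lemma}\label{lem:code}
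Let $B\subseteq\R$ be nonempty and analytic. There are a family $\T$ and numbers $t_\sigma\in B$ for $\sigma\in\T$, with $|t_\sigma|\le\max\sigma$, such that the following hold.
\begin{enumerate}[(i)]
\item If $\T_X$ is infinite, then $t_\sigma$ converges along $\T_X$ to a point $t_X\in B$.
\item For each $t\in B$ there is an $X$ such that $\T_X$ is infinite, $t_X=t$, and $t_\sigma\le t$ for all $\sigma\in\T_X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $B=g(\N^\N)$ with $g$ continuous. Let $D$ consist of a countable dense subset of $B$ and the countably many points of $B$ that are isolated from the left. Then $D$ meets $[t-1/j,t]$ for all $t\in B$ and $j\in\N$. Fix an injection $c:\N\times D\to\N$ with $c(k,d)\ge|d|$.

The \emph{code} of a sequence $((\nu_j,d_j))_{j\in\N}$ in $\N\times D$ is the set of partial sums of the numbers $c(\nu_j,d_j)$. Call the sequence \emph{good} if $|d_j-g(\nu)|\le1/j$ for all $j$. Let $\T$ consist of the nonempty finite initial segments of codes of good sequences. A set $\sigma\in\T$ with $j$ elements determines the first $j$ terms of the sequence, and we put $t_\sigma=d_j$. Then $|t_\sigma|\le\max\sigma$.

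If $\T_X$ is infinite, then $X$ is the code of a sequence that shares arbitrarily long beginnings with good sequences. This sequence is good by continuity of $g$, which proves (i). For (ii), choose $\nu$ with $g(\nu)=t$ and choose $d_j\in D\cap[t-1/j,t]$.
\end{proof}

Define
\[
\theta(X)=\sum_{k\in X}4^{-k^2}\quad(X\subseteq\N),\qquad\varepsilon_k=4^{-k^2-k}.
\]
If two sets first differ at $l$, their images are between $\frac12 4^{-l^2}$ and $2\cdot4^{-l^2}$ apart. So $\theta$ is a continuous injection of the Cantor space $2^\N$, and its range is compact. For a finite set $\sigma$ with $k=\max\sigma$, the same estimate gives
\begin{equation}\label{eq:gap}
\frac{|\theta(\sigma)-\theta(X)|}{\varepsilon_k}\
\begin{cases}
\le2^{-k}&\text{if }\sigma=X\cap[1,k],\\
\ge2^{k}&\text{otherwise.}
\end{cases}
\end{equation}
We can now answer Question~\ref{q1}.

\begin{theorem}\label{thm:main}
A set $A\subseteq[-\infty,\infty)$ is the dual spectrum of a feasible program with $n$ variables if and only if
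\begin{enumerate}[(a)]
\item $A$ is a singleton, when $n=1$;
\item $A$ is nonempty and compact, when $n=2$;
\item $A$ is analytic and has a least and a greatest element, when $n\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity.} Part (a) follows from Lemma~\ref{lem:normal}, and (c) from Proposition~\ref{prop:formula}. For (b) we may assume normal form. The only possible admissible subspaces are $0$ and $\R e_1$. The first contributes a compact subset of $[-\infty,0]$ by Lemma~\ref{lem:ratio}, and the second can contribute only $0$.

\emph{Sufficiency.} Zero data with $\phi=e_1$ give $\{-\infty\}$. For any other $A$ we may assume, after a translation, that $\max A=0$. Put $\tau=\min A$ and $B=A\cap\R$. In each construction we minimize $x_1$ and include the constraint
\begin{equation}\label{eq:floor}
x_1\ge\tau\qquad(\text{omitted if }\tau=-\infty).
\end{equation}
For (a), repeating this constraint suffices. For (b), take a sequence $(t_i)$ in $B$ each of whose tails is dense in $B$, and add the constraints $x_1+x_2/i\ge t_i$. Then $\tau(0)=\tau$ and $T(0)=B$, so $\Sigma=A$ by Lemma~\ref{lem:ratio}.

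For (c) it is enough to treat $n=3$, since variables with zero coefficients do not affect $\Sigma$. Apply Lemma~\ref{lem:code} to $B$. For each $\sigma\in\T$, with $k=\max\sigma$, add the constraints
\begin{align}
(\theta(\sigma)+\varepsilon_k)x_1+x_2+\varepsilon_k^2x_3&\ge\varepsilon_kt_\sigma,\label{eq:up}\\
-\theta(\sigma)x_1-x_2+\varepsilon_k^2x_3&\ge0.\label{eq:down}
\end{align}
The program is in normal form, and $\val M=\tau$. An admissible subspace either contains $e_1$, or is $0$, or is a line $Z_\xi=\R(\xi,1,0,0)$ with $\xi\in\R$. Subspaces containing $e_1$ give the value $0\in A$. We treat the other two cases in turn.

\begin{claim}\label{cl:zero}
$\val K(0,S)\in\{\tau,0\}$ for all $S\subseteq L(0)$.
\end{claim}
\begin{proof}
The vectors in \eqref{eq:up} and \eqref{eq:down} have norm at least $1$, and their last coordinates tend to $0$ as $k\to\infty$. So a point of $L(0)$ with third coordinate zero either comes from \eqref{eq:floor} or has last coordinate zero. Any $(\phi,\beta)\in K(0,S)$ is therefore the sum of $c\ge0$ times the vector of \eqref{eq:floor} and a point $(1-c)e_1\in\cone(S)$, where $c=0$ if \eqref{eq:floor} is omitted. If $c<1$, then $e_1\in K(0,S)$ and the value is $0$. If $c\ge1$, then $\beta=c\tau\le\tau$.
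\end{proof}

For $Z_\xi$ we use Lemma~\ref{lem:ratio}, with $\lambda(p)=p_1-\xi p_2$ and $\tau(Z_\xi)=\tau$. The map $\kappa$ sends the vector of \eqref{eq:up} to
\begin{equation}\label{eq:image}
\varepsilon_k\,(1+\delta_\sigma,\ \varepsilon_k,\ t_\sigma),\qquad\delta_\sigma=(\theta(\sigma)-\xi)/\varepsilon_k .
\end{equation}

\begin{claim}
If $Z_\xi$ is admissible, then $T(Z_\xi)\subseteq A$.
\end{claim}
\begin{proof}
Let $t\in T(Z_\xi)\setminus\{0,\tau\}$. The constraints \eqref{eq:floor} and \eqref{eq:down} produce only the ratios $\tau$ and $0$. So $(1,0,t)$ is a limit of positive multiples of the vectors \eqref{eq:image} along some sequence $\sigma_j$. Their second coordinates are positive, so no $\sigma$ occurs infinitely often, and $k_j=\max\sigma_j\to\infty$. We have
\[
t=\lim_{j\to\infty}\frac{t_{\sigma_j}}{1+\delta_{\sigma_j}}.
\]
Since $t\ne0$ and $|t_{\sigma_j}|\le k_j$, it follows that $|\delta_{\sigma_j}|=O(k_j)$. Hence $\theta(\sigma_j)\to\xi$, and $\xi=\theta(X)$ for some $X$. By \eqref{eq:gap}, $\sigma_j\in\T_X$ for all large $j$, and $\delta_{\sigma_j}\to0$. Lemma~\ref{lem:code}(i) gives $t=t_X\in B$.
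\end{proof}

Proposition~\ref{prop:formula} now gives $\Sigma\subseteq A$. Conversely, $\tau=\val M\in\Sigma$. Given $t\in B$, choose $X$ by Lemma~\ref{lem:code}(ii) and put $\xi=\theta(X)$. Along $\T_X$, the vectors of \eqref{eq:up} and \eqref{eq:down} converge to $(\xi,1,0,0)$ and $-(\xi,1,0,0)$. So for each nonzero $z\in Z_\xi$ there is a sequence of indices along which $z\cdot m$ has a positive limit while $\rho\to0$. Thus $Z_\xi$ is admissible. By \eqref{eq:gap} and \eqref{eq:image}, $t\in T(Z_\xi)$, and Lemma~\ref{lem:ratio} gives $t\in\Sigma$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:main}, there is a three-variable program whose dual values are exactly the rationals in $[0,1]$, and another whose dual values form a non-Borel set. On the other hand, the perfect set theorem for analytic sets \cite[Theorem 29.1]{Kechris} shows that every uncountable spectrum contains a Cantor set.
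\end{remark}

\section{Dual values in sublattices of $\R^\N$}\label{s:lat}

By Proposition~\ref{prop:formula}, every element of $\Slat$ comes from a weighted space $\ell_\infty(f)$. This is a Banach lattice, so its positive functionals are continuous and the algebraic and topological Lagrangian duals coincide. Claim~\ref{cl:zero} shows that such spaces give at most two values for the program \eqref{eq:floor}--\eqref{eq:down}. In fact, three variables do not suffice to produce every analytic set with sublattices.

\begin{lemma}\label{lem:three}
If $n\le3$, then $\Slat$ is not of the form $[t_0,t_1)\cup\{t_2\}$ with real $t_0<t_1<t_2$.
\end{lemma}

\begin{proof}
Suppose it is. We may assume that $n=3$ and that the program is in normal form. Let $\Gamma$ be the compact set of points of $L(0)$ with third coordinate zero. Omitting that coordinate, write them as $(\alpha,\omega,\beta)$. Let $\Gamma_0$ consist of the normalized constraint vectors in $\Gamma$. For $S\subseteq\Gamma$ put $v[S]=\val K(0,S)$. These numbers make up $\Slat$.

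To a vector with $\omega=0<\alpha$, assign the ratio $\beta/\alpha$. To a pair $s,s'$ with $\omega>0>\omega'$, rescaled so that $\omega=1$ and $\omega'=-1$, assign the ratio
\[
R(s,s')=\frac{\beta+\beta'}{\alpha+\alpha'}\quad\text{if }\alpha+\alpha'>0,
\]
and $R(s,s')=-\infty$ otherwise. A feasible, bounded, finite linear program in standard form with two equations has an optimal basic solution. Hence $v[S]$ is the supremum of the ratios of the vectors and pairs in $\Gamma_0\cup S$.

Choose sets $S_j$ with $v[S_j]<t_1$ and $v[S_j]\to t_1$. In each $\Gamma_0\cup S_j$ choose a vector or a pair, so that the chosen ratios are finite and tend to $t_1$. If a single vector is chosen infinitely often, then $\Gamma$ contains a positive multiple $s$ of $(1,0,t_1)$. This gives $v[\{s\}]=t_1$, which is impossible.

So we may assume that pairs $(s_j,s_j')$ are chosen. They satisfy $v[\{s_j,s_j'\}]<t_1$ and $R(s_j,s_j')\to t_1$. Since
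\[
v[\{s_j,s_l'\}]=\max\{v[\{s_j\}],\,v[\{s_l'\}],\,R(s_j,s_l')\}\in\Slat,
\]
each $R(s_j,s_l')$ is either less than $t_1$ or equal to $t_2$. By Ramsey's theorem we may pass to a subsequence on which one alternative holds for all $j<l$, and one alternative holds for all $j>l$.

If all these ratios are less than $t_1$, then $v[\{s_j,s_j':j\in\N\}]=t_1$, which is impossible. Otherwise, by symmetry, assume $R(s_j,s_l')=t_2$ for all $j<l$. Put $\gamma_j=\beta_j-t_2\alpha_j$ and $\gamma_l'=\beta_l'-t_2\alpha_l'$. Then $\gamma_j+\gamma_l'=0$ for $j<l$, and so
\[
\gamma_2+\gamma_2'=(\gamma_2+\gamma_3')+(\gamma_1+\gamma_2')-(\gamma_1+\gamma_3')=0.
\]
This says that $R(s_2,s_2')=t_2$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lat}
For each $n\ge4$, the sets $\Slat$ of feasible programs with $n$ variables are exactly the analytic subsets of $[-\infty,\infty)$ with a least and a greatest element. For $n\le3$, some of these sets do not occur.
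\end{theorem}

\begin{proof}
By Proposition~\ref{prop:formula} and Lemma~\ref{lem:three}, it remains to realize each such set $A$ with four variables. As before, assume $\max A=0$, put $\tau=\min A$, and apply Lemma~\ref{lem:code} to $B=A\cap\R$. For $X\subseteq\N$ and $\sigma\in\T_X$, define vectors in $\R^5$ by
\[
u_X=(0,1,\theta(X),0,0),\qquad u_{X,\sigma}=u_X+\varepsilon_{\max\sigma}(1,0,0,0,t_\sigma).
\]
Let $G$ consist of all the vectors $u_X$, $-u_X$ and $u_{X,\sigma}$. For fixed $\sigma$ the vectors $u_{X,\sigma}$ form a compact set, and $u_{X,\sigma}-u_X\to0$ uniformly as $\max\sigma\to\infty$. Hence $G$ is compact. Choose a sequence $(g_i)$ in $G$ each of whose tails is dense in $G$.

Minimize $x_1$ subject to \eqref{eq:floor} and the constraints with vectors
\[
g_i+e_4/i\qquad\text{and}\qquad e_1+e_3/i\qquad(i\in\N).
\]
This program is in normal form. Up to positive scaling, the points of $L(0)$ are the constraint vectors, the elements of $G$, and $e_1$. Therefore
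\[
\Slat=\{\val(M+\cone(S)):S\subseteq G\cup\{e_1\}\}.
\]
If $e_1\in S$, the value is $0$. So let $S\subseteq G$. Let $\Theta^+$ be the set of numbers $\theta(X)$ for which $S$ contains $u_X$ or some $u_{X,\sigma}$. Let $\Theta^-$ be the set of numbers $\theta(X)$ for which $-u_X\in S$.

Suppose first that some element of $\Theta^-$ exceeds some element of $\Theta^+$. The corresponding two vectors of $S$ add up to $(\varepsilon,0,-\delta,0,\beta)$ with $\varepsilon\ge0$ and $\delta>0$. Adding $i\delta(e_1+e_3/i)$ shows that the value is at least $\beta/(\varepsilon+i\delta)$ for every $i$. So the value is $0$.

Otherwise choose a real $\xi$ with $\sup\Theta^-\le\xi\le\inf\Theta^+$. The functional $p\mapsto p_3-\xi p_2$ is nonnegative on $S$ and positive on each $e_1+e_3/i$. It vanishes on $(\phi,\beta)$ and on the vector of \eqref{eq:floor}. A representation of $(\phi,\beta)$ can therefore use only \eqref{eq:floor} and the vectors of $S$ indexed by the unique $X$ with $\theta(X)=\xi$. If there is no such $X$, the value is $\tau$. The same holds if $-u_X\notin S$, by the second coordinate. If $-u_X\in S$, the value is
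\begin{equation}\label{eq:latvalue}
\sup\big(\{\tau\}\cup\{t_\sigma:u_{X,\sigma}\in S\}\big).
\end{equation}
By Lemma~\ref{lem:code}(i), this supremum is either attained or equal to $t_X$. In both cases it lies in $A$. Hence $\Slat\subseteq A$.

Conversely, $S=\emptyset$ gives $\tau$. For $t\in B$, take $X$ from Lemma~\ref{lem:code}(ii) and $S=\{-u_X\}\cup\{u_{X,\sigma}:\sigma\in\T_X\}$. Then \eqref{eq:latvalue} equals $t$.
\end{proof}

\section{Dual values for non-oscillating data}\label{s:tame}

Call a program \emph{non-oscillating} if every sequence in $U$ is eventually nonnegative or eventually nonpositive. This holds, for example, if the coefficients are rational functions of $i$ for all large $i$. The condition depends only on $U$, so it is preserved by the passage to normal form.

For such a program, $P=\{y:y\cdot m\text{ is eventually nonnegative}\}$ is a convex cone with $P\cup-P=\R^{n+1}$. We use the standard lexicographic description of such cones (compare \cite{HW}). If $P\ne\R^{n+1}$, then $P$ lies in a closed half-space $\{y:y\cdot w_1\ge0\}$, and it must contain the corresponding open half-space. Repeat the argument in $w_1^\perp$, and continue until the remaining subspace lies in $P$. This gives orthonormal vectors $w_1,\dots,w_r$. The sequences $f_j=w_j\cdot m$ are eventually nonnegative, and for every $C$ and all large $i$,
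\begin{equation}\label{eq:flag}
m(i)=\sum_{j=1}^rf_j(i)w_j,\qquad f_j(i)\ge Cf_{j+1}(i)\quad(j<r).
\end{equation}
Put $K_j=M+\cone(w_1,\dots,w_j)$ for $0\le j\le r$, and $K_j=K_r$ for $j>r$.

\begin{lemma}\label{lem:chain}
Let $Z$ be admissible for a non-oscillating program, and let $l=l(Z)\le r$ be the largest number with $w_1,\dots,w_l\in Z$. Then $M+Z=K_l$, and $K(Z,S)\in\{K_l,K_{l+1}\}$ for every $S\subseteq L(Z)$.
\end{lemma}

\begin{proof}
If $l=r$, then $m_Z$ is eventually zero. If $l<r$, let $w\ne0$ be the projection of $w_{l+1}$ onto $Z^\perp$. Then \eqref{eq:flag} gives $m_Z(i)=f_{l+1}(i)(w+o(1))$. In both cases $\sum_{j>l}f_j(i)=O(\rho(i))$ as $i\to\infty$. Also, the only possible point of $L(Z)$ outside $M+Z$ is $w/\|w\|$. So it suffices to prove $M+Z=K_l$.

Let $G\subseteq Z$ be the cone generated by $w_1,\dots,w_l$ and the vectors $m(i)$ that lie in $Z$. Suppose $G\ne Z$. Then some nonzero $z\in Z$ has $z\cdot p\le0$ for all $p\in G$. For large $i$,
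\[
z\cdot m(i)\le\sum_{j>l}f_j(i)\,z\cdot w_j=O(\rho(i)).
\]
For each of the finitely many remaining $i$, either $\rho(i)>0$, or $m(i)\in Z$ and $z\cdot m(i)\le0$. Hence $z\cdot m\le C\rho$ for some $C$, contrary to admissibility. Thus $Z=G\subseteq K_l$, and $M+Z=K_l$.
\end{proof}

The next theorem completes the answer to Question~\ref{q2}.

\begin{theorem}\label{thm:tame}
The dual spectra of feasible non-oscillating programs with $n$ variables are exactly the nonempty subsets of $[-\infty,\infty)$ with at most $n$ elements.
\end{theorem}

\begin{proof}
For the upper bound we may assume normal form. Put $v_j=\val K_j$. If $l(Z)\le n-2$ for all admissible $Z$, then $\Sigma\subseteq\{v_0,\dots,v_{n-1}\}$ by Proposition~\ref{prop:formula} and Lemma~\ref{lem:chain}.

Otherwise $w_1,\dots,w_{n-1}$ is a basis of $\Lambda$, and we show that $\Sigma\subseteq\{v_0,\dots,v_{n-2},0\}$. Admissible subspaces with $e_1\in Z$ or $l(Z)\le n-3$ give values in this set. The only other possibility is $Z=\spn(w_1,\dots,w_{n-2})$ with $e_1\notin Z$, which gives $v_{n-2}$ or $v_{n-1}$. In that case $w_{n-1}\in ce_1+Z$ with $c\ne0$, so $K_{n-1}=K_{n-2}+\cone(ce_1)$. If $c>0$, then $v_{n-1}=0$. If $c<0$ and $(\phi,\beta)\in K_{n-1}$, then $(\gamma\phi,\beta)\in K_{n-2}$ for some $\gamma\ge1$. Hence $\beta\le\beta/\gamma\le v_{n-2}$, and $v_{n-1}=v_{n-2}$.

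For the converse, singletons were realized in Theorem~\ref{thm:main}(a) with constant data. By translating and adding unused variables, it suffices to realize $\{\beta_0<\dots<\beta_{n-1}=0\}$ with $n\ge2$ variables. Minimize $x_1$ subject to $x_1\ge\beta_0$ (omitted if $\beta_0=-\infty$) and
\begin{align*}
-x_{j+1}\ge0,\qquad x_1-x_{j+1}&\ge\beta_j&&(1\le j\le n-2),\\
\sum_{j=1}^{n-2}\frac{x_{j+1}}{i^{j}}+\frac{x_1}{i^{n-1}}+\frac{x_n}{i^n}&\ge0&&(i\in\N).
\end{align*}
This program is non-oscillating and in normal form, with
\[
(w_1,\dots,w_r)=(e_2,\dots,e_{n-1},e_1,e_n).
\]
Fix $0\le j\le n-2$. The constraints in the last line cannot occur in a representation of $(\phi,\beta)$. For $j<k\le n-2$, all other generators of $K_j$ have $p_{k+1}\le0$, so the constraint with right-hand side $\beta_k$ cannot occur either. For $1\le k\le j$, the term $-x_{k+1}$ can be cancelled by $w_k$. Hence $v_j=\beta_j$. Also $v_{n-1}=v_n=0$. By Lemma~\ref{lem:chain}, $\Sigma\subseteq\{\beta_0,\dots,\beta_{n-1}\}$.

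Finally, $Z_j=\spn(w_1,\dots,w_j)$ is admissible for $j\le n-2$. To see this, let $z\in Z_j$ be nonzero. If some $z_{k+1}<0$, then the constraint $-x_{k+1}\ge0$ has $z\cdot m>0$ and $\rho=0$. Otherwise, along the constraints in the last line, $z\cdot m$ is at least a positive multiple of $i^{-j}$, while $\rho=O(i^{-j-1})$. Thus $\beta_j=\val(M+Z_j)\in\Sigma$ for $j\le n-2$. Since $e_1\in L(Z_{n-2})$, we also have $0\in\Sigma$.
\end{proof}

\begin{remark}
The example of Basu, Martin and Ryan \cite{BMR14} minimizes $x_1$ subject to $x_1+x_2/i^2\ge2/i$. They found the dual values $-\infty$ on $\R^\N$ and $0$ on $\ell_\infty$. By Theorem~\ref{thm:tame}, no constraint space gives a third value.
\end{remark}

\end{document}
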